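# Sharp Weight-Decay and Dimension Thresholds for SGD under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the expected smoothness (ES) condition, convergence bounds for stochastic gradient descent (SGD) involve the largest expected suboptimality $M_K$ of the first $K$ iterates. For step sizes of order $k^{-\alpha}$, Kawamoto and Iiduka bound $M_K$ when $\alpha>1/2$ and leave it explicit otherwise. This paper determines when weight decay removes that restriction. For nonnegative $L$-smooth losses with the penalty $\frac\lambda2\|x\|^2$, we (i) construct, for every $\lambda<L/3$ and $\alpha<1/2$, a finite sum on which the squared gradient norms of SGD exceed $\exp(k^\gamma)$, with $\gamma$ arbitrarily close to the largest possible exponent $1-2\alpha$; (ii) show that three variables suffice when $\lambda/L$ is below an absolute constant; and (iii) prove that $M_K$ is bounded for every $\alpha>0$ if $\lambda\ge L/3$ or if there are at most two variables. Thus both the constant $1/3$ and the dimension three are sharp.

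## 1 Introduction

### 1.1 Background

SGD is usually analyzed with square-summable step sizes, following Robbins and Monro [17]. More slowly decaying step sizes inject an infinite total amount of noise. One must then prove that the objective value does not grow.

**Expected smoothness.** The ES condition of Khaled and Richtárik [11] requires the stochastic gradient $\nabla f_v$ to satisfy
$$\mathbb E\|\nabla f_v(x)\|^2\le 2A(f(x)-f^\star)+B\|\nabla f(x)\|^2+C .$$
It holds for the standard sampling schemes whenever $f$ is a finite sum of smooth functions that are bounded below. The first term permits feedback: a larger loss allows more noise, which can raise the loss further.

**The expected function gap.** Define
$$M_K:=\max_{0\le k<K}\mathbb E[f(x_k)-f^\star],\qquad S_p(K):=\sum_{k=0}^{K-1}\eta_k^p .$$
Suppose that $f$ is $\bar L$-smooth, ES holds, and $\bar LB\eta_{\max}<2$, where $\eta_{\max}:=\sup_k\eta_k$. Kawamoto and Iiduka [10, Corollary 3.1] proved that SGD with unbiased gradients satisfies
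$$\min_{0\le k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2(f(x_0)-f^\star)+\bar L(2AM_K+C)S_2(K)}{(2-\bar LB\eta_{\max})S_1(K)}. \tag{1}$$
Table 1 shows when weight decay makes $M_K$ bounded, so that (1) becomes a convergence rate.

**Table 1.** Worst-case behavior of $M_K$ for nonnegative $L$-smooth losses on $\mathbb R^d$, weight decay $\lambda>0$, and $\eta_k=\eta(k+1)^{-\alpha}$ with $0<\alpha<1/2$. Here $c_\star>0$ is an absolute constant and $\gamma<1-2\alpha$ is arbitrary.

| Weight decay | Dimension | $M_K$ |
|---|---|---|
| $\lambda\ge L/3$ | any | bounded |
| any | $d\le2$ | bounded |
| $\lambda<L/3$ | $d\ge d_0(\lambda/L)$ | can exceed $\exp(K^\gamma)$ |
| $\lambda<c_\star L$ | $d\ge3$ | can exceed $\exp(K^\gamma)$ |

### 1.2 Motivation

**Limitation 1 of Kawamoto and Iiduka [10].** Their Proposition 3.1 bounds $M_K$ when $\sum_k\eta_k^2<\infty$. For $\alpha\le1/2$, their Remark 3.2 keeps $M_K$ in the rate. It does not say which problems admit a bound, or how fast $M_K$ can actually grow.

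**Limitation 2 of the stability results [7,14].** Mertikopoulos et al. [14] and Jin et al. [7] allow $\alpha\le1/2$. However, they exclude noise that grows with the loss independently of the gradient. They also assume that nearly stationary points have bounded objective values, and they require $d$ derivatives.

**Our motivation.** Weight decay is the natural remedy. It gives the objective quadratic growth, the fastest growth compatible with smoothness, and hence compact sublevel sets. We ask whether it closes (1) for slowly decaying step sizes, and how much of it is needed.

### 1.3 Contributions

- For every $\lambda<L/3$ and $\alpha<1/2$, we construct a regularized finite sum on which the loss and the gradient norm of SGD diverge (**Theorem 3.2**). Two components with a common minimizer suffice. The problem does not depend on the horizon, the step-size constant, or the sampling scheme, and its growth exponent is arbitrarily close to optimal.
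- When $\lambda/L$ is below an absolute constant, the construction needs only three variables (**Theorem 3.2**).
- Neither threshold can be improved. If $\lambda\ge L/3$ or $d\le2$, then $M_K$ is bounded whenever some power of the step sizes is summable (**Theorem 3.1**). This closes (1) for every $\alpha\in(0,1/2]$ (**Corollary 3.1**).

## 2 Stochastic Minimization Problem and Assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz. A nonnegative $L$-smooth function $\ell$ satisfies $\|\nabla\ell\|^2\le2L\ell$. We write $u\lesssim w$ if $u$ is at most a constant times $w$, and $u\asymp w$ if $u\lesssim w\lesssim u$.

**Stochastic Minimization Problem.** Given $L,\lambda>0$, we minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\ell_i(x)+\frac\lambda2\|x\|^2,\qquad x\in\mathbb R^d .$$
With $f_v:=\frac1n\sum_iv_if_i$, SGD is the iteration $x_{k+1}=x_k-\eta_k\nabla f_{v^k}(x_k)$.

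**Assumption 1 (Losses).** Each $\ell_i$ is nonnegative and $L$-smooth.

**Assumption 2 (Sampling).** The $v^k$ are independent copies of a random vector $v\in[0,\infty)^n$ that takes finitely many values and satisfies $\mathbb E[v_i]=1$.

Assumption 2 covers sampling with replacement, independent sampling, and $\tau$-nice sampling. For these schemes, ES holds with $B\le1$, and $C=0$ if the $f_i$ have a common minimizer [10, Proposition 2.1].

Each $f_i$ is $\bar L$-smooth with $\bar L:=L+\lambda$, and $0\le f_i\le nf$. Hence
$$\|\nabla f_v(x)\|^2\lesssim f(x)\quad\text{for all $x$ and all values of $v$.} \tag{2}$$

The next proposition describes the values and gradients that a regularized objective can have. Appendix A derives it from a known extension theorem.

**Proposition 2.1 (Interpolation by a regularized loss).** *Let $E\subset\mathbb R^d$ be nonempty, $F\colon E\to\mathbb R$, and $G\colon E\to\mathbb R^d$. There is a nonnegative $L$-smooth $\ell$ such that $\ell+\frac\lambda2\|\cdot\|^2$ has values $F$ and gradients $G$ on $E$ if and only if, for all $x,\hat x\in E$,*
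$$F(\hat x)-F(x)-\tfrac12\langle G(x)+G(\hat x),\hat x-x\rangle\le\tfrac L4\|\hat x-x\|^2-\tfrac1{4L}\|G(\hat x)-G(x)-\lambda(\hat x-x)\|^2, \tag{3}$$
$$F(x)\ge\tfrac\lambda2\|x\|^2+\tfrac1{2L}\|G(x)-\lambda x\|^2. \tag{4}$$

**Interpretation.** At stationary points $x,\hat x$ of $f$, these conditions become
$$f(x)\ge a\|x\|^2,\qquad f(\hat x)-f(x)\le b\|\hat x-x\|^2,\qquad a:=\frac{\lambda(L+\lambda)}{2L},\quad b:=\frac{L^2-\lambda^2}{4L}. \tag{5}$$
The ratio $b/a=(L-\lambda)/(2\lambda)$ exceeds one exactly when $\lambda<L/3$. In that case, (5) leaves room for a path of stationary points with nearly orthogonal increments along which $f$ increases without bound.

## 3 Main Result

We first show that, in the stable cases, SGD must cross bands of large gradient in order to climb.

**Lemma 3.1 (Bands of large gradient).** *Let Assumption 1 hold, and suppose that $d\le2$ or $\lambda\ge L/3$. There is an integer $J\ge1$ such that, for every $u\ge J$, some $w\in[u,Ju]$ satisfies*
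$$w\le f(x)\le(1+1/J)w\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge w/J. \tag{6}$$

*Proof.* Otherwise, for every $J$ there is $u_J\ge J$ such that (6) fails for all $w\in[u_J,Ju_J]$. Put $f^J(x):=f(\sqrt{u_J}\,x)/u_J$. Then $f^J-\frac\lambda2\|\cdot\|^2$ is nonnegative and $L$-smooth, $f^J(0)\to0$, and $\nabla f^J(0)\to0$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a function $f^\infty$ of the same form, with $f^\infty(0)=0$ and $\nabla f^\infty(0)=0$.

Fix $w\ge1$. For $J\ge w$, there is $x^J$ with $w\le f^J(x^J)\le(1+1/J)w$ and $\|\nabla f^J(x^J)\|^2<w/J$. These points are bounded, since $\frac\lambda2\|x^J\|^2\le2w$. Hence every $w\ge1$ is a critical value of $f^\infty$.

Suppose that $d\le2$. Bates [2] proved that the critical values of a function on $\mathbb R^2$ with Lipschitz gradient form a null set. This also covers $d=1$ by adding a dummy variable, and gives a contradiction.

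Suppose that $\lambda\ge L/3$, so that $b\le a$. The stationary points of $f^\infty$ form an unbounded set. By compactness of the unit sphere, two nonzero ones satisfy $\|\hat x\|\ge4\|x\|$ and $\langle\hat x,x\rangle\ge\frac12\|\hat x\|\|x\|\ge2\|x\|^2$. Applying (5) to the stationary points $0,x,\hat x$ gives
$$a\|\hat x\|^2\le f^\infty(\hat x)\le b\big(\|x\|^2+\|\hat x-x\|^2\big)\le a\big(\|x\|^2+\|\hat x-x\|^2\big).$$
Thus $\langle\hat x,x\rangle\le\|x\|^2$, a contradiction. ∎

**Theorem 3.1 (Stability).** *Let Assumptions 1 and 2 hold, and suppose that $d\le2$ or $\lambda\ge L/3$. For every integer $p\ge2$ and every $\bar\eta>0$, there is a constant $c_p$, depending also on the losses and the sampling scheme, such that all step sizes $\eta_k\in(0,\bar\eta]$ give*
$$M_K\le c_p(1+f(x_0))\exp\big(c_pS_{p+1}(K)\big)\qquad(K\ge1).$$

*Proof.* By Lemma 3.1, choose levels $w_j$ satisfying (6), with $3w_j\le w_{j+1}\le3Jw_j$. Let $\phi(z):=\max\{0,z(1-z)\}$ and
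$$\psi(u):=\sum_j\phi\big(J(u/w_j-1)\big),\qquad\Psi(u):=1+\int_0^u\psi(w)^p\,dw .$$
The summands have disjoint supports, so $0\le\psi\le1$ and $|\psi'(u)|\le2J/u$ almost everywhere. The $j$th band contributes a fixed multiple of $w_j$ to the integral. Hence $\Psi(u)\asymp1+u$.

Consider a step of size $h$ from $x$ to $x^+$. Write $u=f(x)$ and $\Delta=f(x^+)-u$. We may assume $u>0$, since otherwise $x^+=x$. Smoothness and (2) give
$$\mathbb E[\Delta]\le-h\|\nabla f(x)\|^2+O(h^2u),\qquad|\Delta|\lesssim hu .$$
For $h$ below a fixed threshold, we have $|\Delta|\le u/2$. Between $u$ and $u+\Delta$, it follows that $\psi\le\psi(u)+O(h)$ and $|\Psi''|\lesssim(\psi(u)+h)^{p-1}/u$. Moreover, (6) gives $\|\nabla f(x)\|^2\ge u/(2J)$ whenever $\psi(u)>0$. Taylor's formula and Young's inequality yield
$$\mathbb E[\Psi(f(x^+))]-\Psi(u)\le hu\Big[-\frac{\psi(u)^p}{2J}+O\big(h(\psi(u)+h)^{p-1}\big)\Big]\lesssim h^{p+1}\Psi(u).$$
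For $h$ between the threshold and $\bar\eta$, the final bound follows directly from $|\Delta|\lesssim hu$. Iterating it proves the theorem. ∎

**Corollary 3.1 (Closed rates).** *In the setting of Theorem 3.1, let $\eta_k=\eta(k+1)^{-\alpha}$ with $\bar LB\eta<2$. Then $\sup_KM_K<\infty$ for every $\alpha>0$, and*
$$\min_{0\le k<K}\mathbb E\|\nabla f(x_k)\|^2=\begin{cases}O(K^{-\alpha}),&0<\alpha<1/2,\\ O(K^{-1/2}\log K),&\alpha=1/2.\end{cases}$$

*Proof.* Take $p>1/\alpha$ in Theorem 3.1 and use (1). ∎

The objective may be nonconvex whenever $\lambda<L$, so convexity does not explain the constant $1/3$. Our main theorem shows that neither hypothesis of Theorem 3.1 can be relaxed.

**Theorem 3.2 (Divergence despite weight decay).** *Let $0<\lambda<L/3$. There is an integer $d_0=d_0(\lambda/L)$, equal to $3$ when $\lambda/L$ is below an absolute constant $c_\star>0$, with the following property.*

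*Let $d\ge d_0$, $n\ge2$, $0<\alpha<1/2$, and $0<\gamma<1-2\alpha$. There are losses satisfying Assumption 1, all vanishing at the origin, such that the following statements hold for every sampling scheme satisfying Assumption 2 and $\mathbb P(v_1\ne v_2)>0$.*

1. *For all $\eta>0$ and $\delta\in(0,1)$, and all sufficiently large $k_0$, there is $x_0$ such that SGD with $\eta_k=\eta(k+k_0+1)^{-\alpha}$ satisfies*
$$\mathbb P\Big(\|\nabla f(x_k)\|^2\ge\exp\big((k+k_0)^\gamma\big)\text{ for all }k\ge0\Big)\ge1-\delta .$$
2. *For every $\eta\in(0,1/\bar L)$, there are $x_0$ and $k_0$ such that SGD with $\eta_k=\eta(k+1)^{-\alpha}$ satisfies*
$$\mathbb P\Big(\|\nabla f(x_k)\|^2\ge\exp(k^\gamma)\text{ for all }k\ge k_0\Big)>0 .$$

The proof occupies Section 4. The condition $\mathbb P(v_1\ne v_2)>0$ holds for sampling with replacement, for $\tau$-nice sampling with $\tau<n$, and for independent sampling that can omit the first index.

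**Remark 3.1 (Implications for the ES bound).** Here $f^\star=0$ and $\|\nabla f\|^2\le2\bar Lf$. Both statements therefore give $M_{K+1}\gtrsim\exp(K^\gamma)$ for large $K$. Conversely, the recursion in [10, Appendix E] gives $M_K\le\exp(O(K^{1-2\alpha}))$. Hence the exponent $1-2\alpha$ is exact in the worst case, even with weight decay and $C=0$.

In statement 1, the left-hand side of (1) is at least $1-\delta$ for every $K$. Thus $M_K$ cannot be replaced by a constant in (1).

## 4 Construction of the Diverging Example

The objective contains a narrow valley whose floor rises slowly. The valley is folded tightly enough to be compatible with quadratic growth. Its cross-section changes periodically, so that sampling noise pushes the iterates uphill.

### 4.1 The Floor of the Valley

The following proposition is proved in Appendix B.

**Proposition 4.1 (A folded curve).** *For each $\kappa>1$ there is an integer $d(\kappa)\ge3$, with $d(\kappa_\star)=3$ for an absolute constant $\kappa_\star>1$, such that the following holds. Let $d\ge d(\kappa)$ and $m>0$. There are constants $\beta,c>0$, a unit vector $\nu$, and a $C^\infty$ curve $\Gamma$ in $\mathbb R^d$ such that, with*
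$$R(s):=s(\log s)^{-m},\qquad H(s):=\beta R(s)^2,$$
*all sufficiently large $s<\hat s$ satisfy:*

- **(a)** $H(s)\le\|\Gamma(s)\|^2\le\kappa H(s)$ *and* $\langle\nu,\Gamma(s)\rangle\ge cR(s)$.
- **(b)** $1\le\|\Gamma'(s)\|=1+o(1)$ *and* $\langle\nu,\Gamma'(s)\rangle^2\le5/6$. *For each* $i\ge1$, $\|\Gamma^{(i+1)}(s)\|\lesssim\big(R(s)(\log s)^{-2m/3}\big)^{-i}$.
- **(c)** $\|\Gamma(\hat s)-\Gamma(s)\|\ge c\min\{\hat s-s,\ R(\hat s)(1-s/\hat s)^{2/5}\}$.
- **(d)** $\|\Gamma(\hat s)-\Gamma(s)\|^2\ge\min\{c^2(\hat s-s)^2,\ H(\hat s)-H(s)\}$.

Since $H(s)/s^2$ decreases and $H$ eventually increases, we also have
$$0\le H(\hat s)-H(s)\le2H(\hat s)(1-s/\hat s). \tag{7}$$

**Parameters.** Choose $1<\kappa<(L-\lambda)/(2\lambda)$ depending only on $\lambda/L$, and put $d_0:=d(\kappa)$. If $\lambda/L<c_\star:=1/(2\kappa_\star+1)$, take $\kappa=\kappa_\star$. Choose $\xi>0$ so small that
$$L_0:=L-2\xi,\qquad\lambda_0:=\lambda+\xi\qquad\text{satisfy}\qquad\kappa<\frac{L_0-\lambda_0}{2\lambda_0}.$$
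Choose $\varepsilon>0$ so small that
$$q:=\frac12\Big(\frac{\alpha(1+2\varepsilon)}{1-2\alpha}-\varepsilon\Big)>4\varepsilon,\qquad\frac{1-2\alpha}{1+2\varepsilon}>\gamma. \tag{8}$$
Set $m:=q+2\varepsilon$, so that $2m/3<q<m$, and apply Proposition 4.1. Define
$$\Lambda:=\log s,\qquad\rho:=R\Lambda^{-q},\qquad t:=\frac{\Lambda^{m+q+1}}{m+q+1}.$$
Then $ds/dt=\rho$. We regard all quantities as functions of $t$ and denote $t$-derivatives by dots. Asymptotic notation refers to $t\to\infty$.

The radius $\rho$ eventually increases, and all derivatives of $\log\rho$ tend to zero. Moreover,
$$\dot H\asymp\rho^2\Lambda^{-2\varepsilon},\qquad\ddot H=o(\rho^2). \tag{9}$$

**Coordinates around the curve.** Let $T$ be the unit tangent, and let $N_1$ be the normalization of $\nu-\langle\nu,T\rangle T$. By (b), $\langle\nu,N_1\rangle^2\ge1/6$. Complete these to an orthonormal frame $(T,N_1,\dots,N_{d-1})$ by solving
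$$\dot N_i=-\langle N_i,\dot T\rangle T-\langle N_i,\dot N_1\rangle N_1\qquad(i\ge2).$$
By (b) and $q>2m/3$, all $t$-derivatives of $\Gamma'(s)$ tend to zero. The same therefore holds for the frame. For $y\in\mathbb R^{d-1}$, put
$$X(t,y):=\Gamma+\rho\sum_iy_iN_i .$$
We use two properties of this map.

**(P1) Local flatness.** Given $t_0$, let $z$ be the coordinates of $(x-\Gamma(t_0))/\rho(t_0)$ in the frame at $t_0$. As $t_0\to\infty$, the map $(t-t_0,y)\mapsto z(X(t,y))$ converges to the identity, with all derivatives, on compact sets. This follows from the derivative bounds above.

**(P2) Separation.** As $\min\{t,\hat t-t\}\to\infty$, we have $\|\Gamma(\hat t)-\Gamma(t)\|/\hat\rho\to\infty$, where hats denote values at $\hat t$. Indeed, $(\hat s-s)/\hat\rho\to\infty$, because $\dot\rho/\rho\to0$. Once $\hat s-s\ge\hat\rho$, the second term in (c) is at least $\hat R(\hat\rho/\hat s)^{2/5}=\hat\rho\,\hat\Lambda^{(3q-2m)/5}$, and $3q>2m$.

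Together, (P1) and (P2) show that $X$ is a diffeomorphism onto its image for $\|y\|<3$ and sufficiently large $t$.

### 4.2 The Cross-Section and the Losses

Define a periodic symmetric $2\times2$ matrix $Q(t)$ by
$$Q_{22}=3-2\cos t,\qquad Q_{11}=Q_{22}+6-3\sin t+\tfrac12\sin2t,\qquad Q_{12}=\sqrt{Q_{11}Q_{22}-e^{\sin t}} .$$
Since $Q_{11}Q_{22}\ge7/2>e$, this matrix is smooth and positive definite, with determinant $e^{\sin t}$. Let $P(t)$ be the unique symmetric solution of
$$PQ+QP=-\dot Q. \tag{10}$$
Multiplying (10) by $Q^{-1}$ and taking traces gives $2(P_{11}+P_{22})=-\cos t$. Subtracting the diagonal entries of (10) gives $2(Q_{11}P_{11}-Q_{22}P_{22})=3\cos t-\cos2t$. Eliminating $P_{22}$, we obtain
$$2(Q_{11}+Q_{22})P_{11}=2\cos^2t-\cos2t=1,\qquad\text{so}\qquad P_{11}\ge\tfrac1{40}. \tag{11}$$
This positivity will produce the uphill drift. For $d>3$, extend $Q$ by an identity block and $P$ by a zero block. For $\omega>0$, define
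$$F(X(t,y)):=H+\frac\omega2\rho^2\,y^\top Q(t)y .$$

**Lemma 4.1 (The valley extends to a regularized loss).** *There are $\mu,\omega,t_*>0$ and a nonnegative $L_0$-smooth function $\ell_0$ with $\ell_0(0)=0$ such that*
$$\ell_0+\tfrac{\lambda_0}2\|\cdot\|^2=\mu F\quad\text{on }\ \mathcal T:=\{X(t,y):t\ge t_*,\ \|y\|\le1\}.$$

*Proof.* Put $E=\mathcal T\cup\{0\}$, with $G=\nabla F$ on $\mathcal T$, $F(0)=0$, and $G(0)=0$. We show that, for each $\theta\in(0,1)$, suitable $\omega$ and $t_*$ give, for all $x,\hat x\in E$,
$$\begin{gathered}\|G(\hat x)-G(x)\|\le\theta\|\hat x-x\|,\qquad F(x)\ge\frac{1-\theta}\kappa\|x\|^2,\\ \big|F(\hat x)-F(x)-\tfrac12\langle G(x)+G(\hat x),\hat x-x\rangle\big|\le(1+\theta)\|\hat x-x\|^2 .\end{gathered} \tag{12}$$

Choose $\omega$ so that $\frac\omega2y^\top Q(t)y$, its gradient, and its Hessian in $(t,y)$ have norm at most $\theta/2$ for $\|y\|\le2$. By (P1) and (9), for large $t$ and $\|y\|\le2$,
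$$0\le F-H\le\rho^2,\qquad\|\nabla F\|\le\rho,\qquad\|\nabla^2F\|\le\theta. \tag{13}$$
The lower bound on $F$ in (12) follows from (a) and $\rho=o(R)$.

Let $\hat x=X(\hat t,\hat y)$, and let $x$ be either $0$ or $X(t,y)$ with $t\le\hat t$. Write $\Delta=\|\hat x-x\|$. By (P2) and (a), there is a constant $M$ such that, for all large $t_*$, we have $\hat\rho\le\theta\Delta/10$ whenever $\hat t-t>M$ or $x=0$.

*Nearby points.* Suppose that $\hat t-t\le M$. For large $t_*$, (P1) shows that the segment from $x$ to $\hat x$ lies in the region $\|y\|\le2$. The Hessian bound in (13) then gives the other two inequalities in (12).

*Distant points.* Suppose that $\hat t-t>M$ or $x=0$. In the latter case, read $\Gamma$ and $H$ at $x$ as zero. We claim that $\hat H-H\le\|\hat\Gamma-\Gamma\|^2$. For $x=0$, this is (a). Otherwise, (d) gives either the claim or $c(\hat s-s)\le\|\hat\Gamma-\Gamma\|$. In that second case, (7) yields
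$$\hat H-H\lesssim\hat\Lambda^{-2\varepsilon}\hat\rho\,\|\hat\Gamma-\Gamma\|=o\big(\|\hat\Gamma-\Gamma\|^2\big),$$
which proves the claim for large $t_*$. By (13), $\|G(\hat x)-G(x)\|\le2\hat\rho\le\theta\Delta$. The left-hand side of the last inequality in (12) is at most
$$(\Delta+2\hat\rho)^2+\hat\rho^2+\hat\rho\Delta\le(1+\theta)\Delta^2 .$$
This proves (12).

Let $a_0,b_0$ be the constants in (5) for $(L_0,\lambda_0)$, and choose $\mu\in(\kappa a_0,b_0)$. For small $\theta$,
$$\mu(1+\theta)\le\frac{L_0}4-\frac{(\lambda_0+\mu\theta)^2}{4L_0},\qquad\frac{\mu(1-\theta)}\kappa\ge\frac{\lambda_0}2+\frac{(\lambda_0+\mu\theta)^2}{2L_0}.$$
By (12), the pair $(\mu F,\mu G)$ satisfies (3) and (4) for $(L_0,\lambda_0)$. Proposition 2.1 completes the proof. ∎

The losses of Theorem 3.2 are
$$\ell_i(x):=\ell_0(x)+\frac\xi2\big(\|x\|^2+\chi_i\langle\nu,x\rangle^2\big),\qquad\chi_1=1,\quad\chi_2=-1,\quad\chi_i=0\ \ (i\ge3).$$
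They are nonnegative and $L$-smooth, and they vanish at the origin. We have $f=\mu F$ on $\mathcal T$, and
$$\nabla f_v(x)=\bar v\,\nabla f(x)+\zeta\,\xi\langle\nu,x\rangle\nu,\qquad\bar v:=\frac1n\sum_iv_i,\quad\zeta:=\frac{v_1-v_2}n. \tag{14}$$
Both random variables are bounded, with $\mathbb E[\bar v]=1$, $\mathbb E[\zeta]=0$, and $\mathbb E[\zeta^2]>0$.

### 4.3 One-Step Ascent

We measure distance from the floor by $U$ and progress along the valley by $Z_\pm$, where
$$U:=\|y\|^2,\qquad V_\pm:=t+\tfrac12y^\top\big(P(t)\pm\tfrac1{80}I\big)y,\qquad Z_\pm:=V_\pm^\vartheta,\qquad\vartheta:=\frac{1+2\varepsilon}{m+q+1}.$$

**Lemma 4.2 (One-step ascent).** *There are $y_0\in(0,1/2)$ and $0<c_-\le1\le c_+$ with the following property. Fix $D\ge1$ and an integer $p\ge1$. Let $x=X(t,y)$ with $\|y\|\le y_0$, and let $x^+=x-h\nabla f_v(x)$, where*
$$D^{-1}\le h\Lambda^{2q+\varepsilon}\le D. \tag{15}$$
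*If $t$ is sufficiently large, then $x^+\in\mathcal T$, $\|\nabla f(x)\|^2\ge e^\Lambda$, and*
$$\begin{gathered}\mathbb E[Z_-(x^+)]\ge Z_-(x)+c_-h^2,\qquad\mathbb E[Z_+(x^+)]\le Z_+(x)+c_+h^2,\\ |Z_\pm(x^+)-Z_\pm(x)|\le h,\end{gathered} \tag{16}$$
$$\mathbb E[U(x^+)^p]\le U(x)^p+O(\Lambda^{-\varepsilon p}). \tag{17}$$
*Only the threshold for $t$ and the constant in (17) depend on $D$ and $p$.*

*Proof.* Use the coordinates $z$ of (P1), based at $t_0=t$, and put $\tilde F:=F/\rho(t_0)^2$. Below, $\nabla_z$ is the gradient in these coordinates, and $\nu$ is expressed in the same frame. By (P1), the derivatives of $V_\pm$ and $y$ of orders one to three are bounded near $x$.

*Geometry.* At $x$, we have
$$\partial_t\tilde F=\frac{\dot H}{\rho^2}+\frac\omega2y^\top\dot Qy+o(\|y\|^2),\qquad\partial_y\tilde F=\omega Qy. \tag{18}$$
In the variables $(t,y)$, the Euclidean metric of $z$ is $I+o(1)$ in $C^1$. It is block diagonal at $y=0$, because the $N_i$ are normal to the curve. Hence its inverse is $I+o(1)$, with off-diagonal block $o(\|y\|)$. Using (9), (10), and (18), we obtain
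$$\langle\nabla_zV_\pm,\nabla_z\tilde F\rangle=\pm\frac\omega{80}y^\top Qy+O(\|y\|^4)+o(\|y\|^2)+O(\Lambda^{-2\varepsilon}),$$
$$\langle\nabla_zU,\nabla_z\tilde F\rangle=2\omega\,y^\top Qy+o(\|y\|^2).$$
Since $\nu$ lies in the span of $T$ and $N_1$, we also have
$$\nu^\top(\nabla_z^2V_\pm)\nu=\langle\nu,N_1\rangle^2\big(P_{11}\pm\tfrac1{80}\big)+O(\|y\|)+o(1).$$
By (11), we can fix $y_0$ so small that, for large $t$,
$$\pm\langle\nabla_zV_\pm,\nabla_z\tilde F\rangle\ge-O(\Lambda^{-2\varepsilon}),\qquad\langle\nabla_zU,\nabla_z\tilde F\rangle\gtrsim U,\qquad\nu^\top(\nabla_z^2V_\pm)\nu\asymp1. \tag{19}$$

*The gradient.* If $\|y\|\ge\Lambda^{-2\varepsilon}$, use $\partial_y\tilde F$ in (18). Otherwise, use $\partial_t\tilde F$ and (9). In both cases $\|\nabla_z\tilde F\|\gtrsim\Lambda^{-2\varepsilon}$. Therefore
$$\|\nabla f(x)\|=\mu\rho\|\nabla_z\tilde F\|\gtrsim e^\Lambda\Lambda^{-2m},$$
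which gives $\|\nabla f(x)\|^2\ge e^\Lambda$ for large $t$.

*Progress.* By (14), the step is
$$z^+-z=-h\big(\mu\bar v\,\nabla_z\tilde F+\zeta\sigma\nu\big),\qquad\sigma:=\frac{\xi\langle\nu,x\rangle}\rho\asymp\Lambda^q .$$
Here $\nabla_z\tilde F$ is bounded and $\sigma\to\infty$. The step has length $O(h\sigma)=o(1)$, so $x^+\in\mathcal T$. Taylor's formula gives
$$\begin{aligned}\mathbb E[V_\pm(x^+)]-V_\pm(x)={}&-h\mu\langle\nabla_zV_\pm,\nabla_z\tilde F\rangle+\tfrac12h^2\sigma^2\,\mathbb E[\zeta^2]\,\nu^\top(\nabla_z^2V_\pm)\nu\\&+O(h^2\sigma+h^3\sigma^3).\end{aligned}$$
By (15), both $h\Lambda^{-2\varepsilon}$ and the remainder are $o(h^2\sigma^2)$. By (19), the drift of $V_-$ is therefore $\gtrsim h^2\Lambda^{2q}$, and that of $V_+$ is $\lesssim h^2\Lambda^{2q}$, with constants independent of $D$. Both increments are $O(h\Lambda^q)$.

At $V=t+O(1)$, the map $V\mapsto V^\vartheta$ has first derivative $\asymp\Lambda^{-2q}$ and second derivative $o(\Lambda^{-2q})$. This proves (16).

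*Confinement.* The Hessian of $U^p$ is $O(U^{p-1})$, and $h^2\sigma^2\lesssim h\Lambda^{-\varepsilon}$. By (19) and Taylor's formula, some $c'>0$ satisfies
$$\mathbb E[U(x^+)^p]-U^p\le h\Big[-c'U^p+O\big(\Lambda^{-\varepsilon}(U+\Lambda^{-\varepsilon})^{p-1}\big)\Big].$$
Young's inequality gives (17). ∎

### 4.4 Proof of Theorem 3.2

Let $\eta_k=\eta(k+1)^{-\alpha}$, so that $S_2(k)\asymp k^{1-2\alpha}$. Start SGD at a large time $k_0$ from the point $X(t,0)$ with $t^\vartheta=S_2(k_0)$. Let $k_\dagger$ be the first $k\ge k_0$ at which $x_k$ lies outside
$$\Big\{X(t,y):\ \|y\|\le y_0,\quad\tfrac14c_-S_2(k)\le t^\vartheta\le4c_+S_2(k)\Big\}. \tag{20}$$
On this set,
$$\Lambda\asymp k^{(1-2\alpha)/(1+2\varepsilon)}. \tag{21}$$
By (8), condition (15) holds for $h=\eta_k$, with $D$ independent of $k_0$. Thus Lemma 4.2 applies at every time $k_0\le k<k_\dagger$. We bound the probabilities of the two ways of leaving (20).

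*Leaving through the side.* Choose $p$ so that $\Lambda^{-\varepsilon p}\lesssim k^{-2}$. Summing (17) gives $\mathbb E[U(x_{k\wedge k_\dagger})^p]\lesssim1/k_0$ for all $k\ge k_0$. By Markov's inequality,
$$\mathbb P\big(k_\dagger<\infty,\ U(x_{k_\dagger})>y_0^2\big)\lesssim1/k_0 .$$

*Moving too slowly or too quickly.* Let $Y_k^\pm$ be the martingale part of $Z_\pm(x_{k\wedge k_\dagger})$, with $Y_{k_0}^\pm=0$. By (16), its increments have second moments at most $\eta_k^2$. The Hájek–Rényi–Chow inequality [5] gives
$$\mathbb P\Big(\sup_{k\ge k_0}\frac{|Y_k^\pm|}{S_2(k)}>\frac{c_-}2\Big)\le\frac4{c_-^2}\sum_{k\ge k_0}\frac{\eta_k^2}{S_2(k+1)^2}\le\frac4{c_-^2S_2(k_0)} .$$
Outside these two events, (16) implies that, for every finite $k\in[k_0,k_\dagger]$,
$$Z_-(x_k)\ge\tfrac12c_-S_2(k),\qquad Z_+(x_k)\le2c_+S_2(k).$$
Since $Z_\pm/t^\vartheta\to1$, the bounds on $t$ in (20) cannot fail at $k_\dagger$.

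Consequently, $\mathbb P(k_\dagger=\infty)\to1$ as $k_0\to\infty$. On this event, Lemma 4.2, (8), and (21) give
$$\|\nabla f(x_k)\|^2\ge e^\Lambda\ge\exp(k^\gamma)\qquad(k\ge k_0).$$
Shifting the index proves statement 1.

For statement 2, fix $k_0$ with $\mathbb P(k_\dagger=\infty)\ge1/2$. Since $\mathbb E[\bar v]=1$, some value $v^*$ of positive probability has $\bar v^*\le1$. Each $\eta_k\nabla f_{v^*}$ is then a strict contraction. By Banach's fixed-point theorem, $x\mapsto x-\eta_k\nabla f_{v^*}(x)$ is onto. Hence some $x_0$ is carried to the starting point above by $k_0$ consecutive draws of $v^*$. From this $x_0$, the required event has probability at least $\frac12\mathbb P(v=v^*)^{k_0}$. ∎

## 5 Related Work

The closest upper bounds are those of Kawamoto and Iiduka [10], Khaled and Richtárik [11], and Lei et al. [12], all of which control the loss through the sum of squared step sizes. For convex components, Schliserman and Koren [18] control the last iterate up to logarithmic factors.

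Drori and Shamir [6] used noise to raise the objective in a finite-horizon lower bound, with time-dependent noise and dimension growing with the horizon. Wu [21] gave a one-dimensional instability for a constant step size that is too large for the multiplicative noise. Our example is a fixed regularized finite sum, and its step sizes vanish.

Sard-type conditions are classical in stochastic approximation with bounded iterates [3]. Lemma 3.1 applies one to a rescaled limit at infinity. Our curve adapts Whitney's example [20], which also inspired Ríos-Zertuche's bounded, nonconvergent subgradient sequences [16]. Finite-dimensional approximations of curves with orthogonal increments go back to Kahane [8].

Noise-induced drift along a valley is studied in [4,9,13], and transport against a load is the principle of Brownian motors [15]. Section 4 uses these ideas but proves the estimates it needs directly. To our knowledge, the thresholds $\lambda=L/3$ and $d=3$ are new.

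## 6 Conclusions

Weight decay makes the expected function gap bounded for all polynomially decaying step sizes, in every dimension, exactly when $\lambda\ge L/3$. Every positive amount of weight decay suffices exactly when $d\le2$. In the diverging examples, the gap grows with an exponent arbitrarily close to that of the unregularized ES bound.

Two questions remain open. Theorem 3.2 does not cover the endpoint $\alpha=1/2$, and we have not determined the critical ratio $\lambda/L$ in any fixed dimension $d\ge3$.

## Appendix A: Proof of Proposition 2.1

We use the following theorem of Wells [19], in the explicit form of Azagra, Le Gruyer, and Mudarra [1]. Data $(\varphi,g)$ on $E$ are the values and gradients of an $L$-smooth function on $\mathbb R^d$ if and only if, for all $x,\hat x\in E$,
$$\varphi(\hat x)-\varphi(x)-\tfrac12\langle g(x)+g(\hat x),\hat x-x\rangle\le\tfrac L4\|\hat x-x\|^2-\tfrac1{4L}\|g(\hat x)-g(x)\|^2 .$$
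In that case, one such function is
$$\ell=\operatorname{conv}\big(\Pi+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2,\qquad\Pi(z):=\inf_{x\in E}\Big\{\varphi(x)+\langle g(x),z-x\rangle+\tfrac L2\|z-x\|^2\Big\},$$
where $\operatorname{conv}$ denotes the largest convex minorant.

Take $\varphi(x)=F(x)-\frac\lambda2\|x\|^2$ and $g(x)=G(x)-\lambda x$. The displayed condition becomes (3), while (4) says that $\|g\|^2\le2L\varphi$. Both are therefore necessary.

Conversely, (4) implies $\Pi\ge0$. Thus $\frac L2\|\cdot\|^2$ is a convex minorant of $\Pi+\frac L2\|\cdot\|^2$, and $\ell\ge0$. ∎

## Appendix B: Proof of Proposition 4.1

**Step 1 (Arcs in the unit cube).** Let $r:=8^{-2/5}<1/2$. Let $I_1,\dots,I_8$ be the closed axis-parallel cubes of side $r$ centered at the points of $\{1/4,3/4\}^3$. Call the centers of the bottom and top faces of a cube its entrance and exit.

Choose disjoint smooth simple arcs $\mathcal J_0,\dots,\mathcal J_8$ as follows. The first joins the entrance of $[0,1]^3$ to that of $I_1$. For $1\le i\le7$, $\mathcal J_i$ joins the exit of $I_i$ to the entrance of $I_{i+1}$. The last joins the exit of $I_8$ to that of $[0,1]^3$. Apart from their endpoints, the arcs lie in $(0,1)^3\setminus\bigcup_iI_i$. Near their endpoints, they run vertically upward.

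We take axis-parallel polygonal arcs with rounded corners, so that every tangent lies in a coordinate plane. For $\nu=(1,1,2)/\sqrt6$, every unit tangent $T$ then satisfies $\langle\nu,T\rangle^2\le5/6$.

Let $W_0$ be the vertical segment from the entrance of $[0,1]^3$ to its exit. Form $W_{g+1}$ from the nine arcs and a scaled copy of $W_g$ in each $I_i$. Each $W_g$ is a smooth arc of length $\asymp(8r)^g$. Its $(i+1)$st arclength derivative is $O(r^{-gi})$. Within a fixed distance of the top and bottom faces, it consists only of its two vertical end segments.

We claim that points of $W_g$ at arclength distance $l$ are at Euclidean distance at least
$$c_0\min\big\{l,\ (l\,(8r)^{-g})^{2/5}\big\}, \tag{22}$$
where $c_0>0$ is absolute. This is clear for $g=0$. If both points lie in the same $I_i$, it follows by induction with the same constant, because $r\,8^{2/5}=1$.

Otherwise, prolong each $\mathcal J_i$ by short vertical segments into the adjacent small cubes. By compactness, either the two points are separated by an absolute constant, or they lie on the same prolonged arc. In the first case, (22) holds because $l\lesssim(8r)^g$. In the second, it holds because chord length and arclength are comparable on each of these nine fixed arcs.

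**Step 2 (An unbounded curve in $\mathbb R^3$).** For $j\ge2$, place a scaled copy of $W_{g_j}$ in
$$\mathcal C_j:=[-2^{j-1},2^{j-1}]^2\times[2^j,2^{j+1}],\qquad\text{where}\quad(8r)^{g_j}\le(j\log2)^m<(8r)^{g_j+1}.$$
These copies join to form a smooth curve $\Gamma_0$, which we parametrize by arclength.

For large $j$, a point $\Gamma_0(s)\in\mathcal C_j$ has $s\asymp2^j(8r)^{g_j}$, and hence $R(s)\asymp2^j$. These constants are absolute; only the threshold for $j$ depends on $m$. Since $r=(8r)^{-2/3}$, the curve $\Gamma_0$ satisfies (b).

For two points in the same cube, apply (22). Two points in different cubes $\mathcal C_j,\mathcal C_{\hat\jmath}$, with $j<\hat\jmath$, either lie on the straight segment through a common face or are at distance $\gtrsim2^{\hat\jmath}$. Also, $x_1+x_2+2x_3\ge2^j$ on $\mathcal C_j$. Therefore, for an absolute constant $c\in(0,1)$, the curve $\Gamma_0$ satisfies (c) and
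$$cR\le\langle\nu,\Gamma_0\rangle\le\|\Gamma_0\|\le R/c. \tag{23}$$

Put $\varsigma:=1-H(s)/H(\hat s)$. By (7), $\varsigma\le2(1-s/\hat s)$. Hence (c) implies (d) whenever
$$\frac{c^2}\beta\Big(\frac\varsigma2\Big)^{4/5}\ge\varsigma. \tag{24}$$
For $\beta=c^2/2$, this holds for all $\varsigma\in[0,1]$. By (23), $\Gamma=\Gamma_0$ proves the proposition in dimension three with $\kappa_\star=2/c^4$.

**Step 3 (Bringing $\kappa$ close to one).** Given $\kappa>1$, choose $\kappa_1\in(1,\kappa)$ and set $\beta:=1/(c^2(\kappa-\kappa_1))$. Then (24) holds for $\varsigma\le\varsigma_0$, where $\varsigma_0>0$ depends only on $\kappa$ and $\kappa_1$. To handle larger $\varsigma$, we append a logarithmic spiral.

For frequencies $\omega_1,\dots,\omega_{n_0}$, define
$$\Phi(u):=\sqrt{\frac{\kappa_1u}{n_0}}\,\big(\cos(\omega_i\log u),\ \sin(\omega_i\log u)\big)_{i=1}^{n_0},\qquad\chi(w):=\frac1{n_0}\sum_{i=1}^{n_0}\cos(\omega_iw).$$
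Then $\|\Phi(u)\|^2=\kappa_1u$. For $u<\hat u$ and $w=\log(\hat u/u)$, expansion gives
$$\|\Phi(\hat u)-\Phi(u)\|^2=\kappa_1\Big[\hat u-u+2\hat u\,e^{-w/2}\big(e^{-w/2}-\chi(w)\big)\Big].$$

The function $e^{-|w|/2}$ is the characteristic function of a Cauchy distribution. Approximate this distribution weakly by empirical measures. Their characteristic functions converge locally uniformly and are bounded by one. We can therefore choose the frequencies so that
$$\sup_{w\ge0}\,2e^{-w/2}\big|e^{-w/2}-\chi(w)\big|\le(1-1/\kappa_1)\varsigma_0 .$$
It follows that $\|\Phi(\hat u)-\Phi(u)\|^2\ge\hat u-u$ whenever $\hat u-u\ge\varsigma_0\hat u$.

Set $\Gamma(s):=(\Gamma_0(s),\Phi(H(s)))\in\mathbb R^{3+2n_0}$, and extend $\nu$ by zeros. Property (c) is inherited from $\Gamma_0$. Property (d) follows from the first block when $\varsigma\le\varsigma_0$, and from the second otherwise. Property (a) follows from (23) and $\|\Gamma\|^2=\|\Gamma_0\|^2+\kappa_1H$. The $i$th derivative of $\Phi(H(s))$ is $O(R(s)s^{-i})$, so (b) also persists.

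The dimension $d(\kappa):=3+2n_0$ does not depend on $m$. Larger dimensions are obtained by appending zero coordinates. ∎
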